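\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FI}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Population clustering with bounded memory: the sharp data size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much data it takes to tell two populations apart, given $n$
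unlabeled individuals with $p$ features each, when the average quality $\gamma$
of a feature is low. If the sample can be stored, spectral and semidefinite
methods succeed once the total data size $np$ is of order $1/\gamma^2$. We
determine what happens when it cannot be stored. For a mixture of two Gaussians,
an algorithm that sees each individual once and keeps $b$ bits between
individuals needs
\[
np\ \ge\ (1-o(1))\,\gamma^{-2}\log\frac{1}{b\gamma^2}
\]
to improve on a random guess, whatever its running time. For $b=\gamma^{-a}$
with any $1<a<2$, a block version of Oja's iteration reaches the success rate of
an oracle at the same data size, so the constant is sharp. In particular, the
logarithmic factor in the sample size of Oja's algorithm for streaming PCA is
necessary for all algorithms with nearly linear memory. We also show that, when
$n$, $p$ and $1/\gamma$ are comparable, an algorithm with $p^{2-\ve}$ bits needs
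$\Omega(\ve\log p)$ passes over the data. The lower bounds rest on one
inequality, which limits what a short summary of a small batch can say about the
population centers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ individuals are drawn from two closely related populations and
that each is typed at $p$ markers. A single marker says very little about the
population of origin, and no individual comes with a label. The goal is to learn
to separate the two populations.

The line of work \cite{CHRZ07,BCFZ09,Zhou23} measures the cost of this task by
the total data size $D=np$, as a function of the average quality $\gamma$ of the
markers. Zhou \cite{Zhou23} proves that a semidefinite program and a spectral
method both classify most of the sample correctly when
\begin{equation}\label{eq:batch}
p=\Omega(1/\gamma)\qquad\text{and}\qquad np=\Omega(1/\gamma^2).
\end{equation}
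Within this range one may trade individuals for markers freely. In the
normalization used below, the leading singular vectors of the data matrix become
informative exactly at $np\gamma^2=1$. This is the Baik--Ben Arous--P\'ech\'e
(BBP) threshold \cite{BBP05,Paul07,Feld21}, which Patterson, Price and Reich
\cite{PPR06} brought into population genetics.

These methods work with all $1/\gamma^2$ entries of the data matrix. The rule
that they produce is far smaller, since about $1/\gamma$ markers suffice to
classify an individual. We ask whether the tradeoff \eqref{eq:batch} survives
when there is room to store the rule but not the sample.

\noindent{\bf Streaming algorithms.}
Oja's iteration \cite{Oja82} and the streaming power method \cite{MCJ13,HP14}
process one individual at a time and store only a few vectors. From an
uninformed start, their guarantees require a logarithmic factor more data than
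\eqref{eq:batch}. For online gradient descent this factor is known to be needed
\cite{BGJ21}. That result concerns one algorithm, and it leaves open whether a
better summary of the past could reach the BBP threshold.

\noindent{\bf The data size.}
We show that no summary can, and we compute the loss. With one pass and $b$ bits
of memory, the critical data size is
\begin{equation}\label{eq:law}
D^*=\frac{L}{\gamma^2},\qquad\text{where}\quad L:=\log\frac1{b\gamma^2}.
\end{equation}
Below $(1-\ve)D^*$, every algorithm has success rate tending to $1/2$. Above
$(1+\ve)D^*$, a simple algorithm does as well as an oracle that knows both
distributions. As in \eqref{eq:batch}, $n$ and $p$ enter only through their
product.

\subsection{Contributions}
The paper contains the following results.
(a) We prove that the information which any one-pass algorithm holds about the
population centers grows no faster than $\exp((1+\ve)np\gamma^2)$, from an
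initial level set by its memory (Theorem~\ref{thm:onepass}).
(b) We give a matching algorithm, which establishes \eqref{eq:law} with its
constant (Theorem~\ref{thm:main}).
(c) We prove a lower bound for any number of passes
(Theorem~\ref{thm:passes}).
(d) We deduce the sharp tradeoff between memory and sample size for estimating
the leading principal component of the mixture (Corollary~\ref{cor:pca}).
All of the lower bounds rest on Theorem~\ref{thm:block}.

\subsection{Notation and organization}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm
of a matrix, and $\fnorm{\cdot}$ for the Frobenius norm. Logarithms are natural.
Entropy, mutual information and relative entropy are $H$, $I$ and $\KL$. The
quadratic Wasserstein distance is $W_2$, and the standard normal distribution
function is $\Phi$. The symbols $o_P$ and $O_P$ refer to convergence and
boundedness in probability. Constants $c,C$ may change from line to line. They
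depend at most on the constant $c_0$ in (A1) below, and any further dependence
is shown by a subscript.

Section~\ref{sec:theory} states the results. Section~\ref{sec:growth} states the
block inequality and derives the lower bounds from it.
Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:block}
proves the block inequality. We conclude in Section~\ref{sec:conclusion}. The
lemmas are proved in the appendix.

\section{Theory}\label{sec:theory}

\begin{definition}[The model]\label{def:model}
Let $\theta\sim N(0,I_p)$ and $\mu=\sqrt\gamma\,\theta$, where $0<\gamma<1$. The
individuals are
\[
X_t=x_t\,\mu+Z_t\in\R^p,\qquad t=1,\dots,n,
\]
where the labels $x_t$ are uniform on $\{-1,1\}$, $Z_t\sim N(0,I_p)$, and
$\theta$, the $x_t$ and the $Z_t$ are independent.
\end{definition}

If the noise is rescaled to have variance $1/4$, as for a $0/1$ marker with
frequency near $1/2$, then $\gamma$ is the expected squared distance between the
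two centers divided by $p$. This agrees with \cite{Zhou23}.

\begin{definition}[Algorithms and success rate]\label{def:alg}
An $R$-pass algorithm with $b$ bits reads $X_1,\dots,X_n$ in this order, $R$
times. It has a state in $\{0,1\}^b$. At each step the new state is a measurable
function of the old state, the current individual and the step number. The final
state $M$ determines a rule $f_M:\R^p\to\{-1,1\}$. Its success rate is
\[
\suc=\frac12+\frac12\,\big|\E[\,x_0f_M(X_0)\mid\theta,M\,]\big|,
\]
where $(x_0,X_0)$ is a new individual from the same mixture.
\end{definition}

Thus $\suc$ is the fraction of the mixture that is classified correctly, under
the better naming of the two populations. An oracle that knows $\mu$ attains
$\Phi(\norm\mu)$, and no rule does better. We charge nothing for computation or
for holding the current individual. Our lower bounds extend to randomized
algorithms by conditioning on the random seed.

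\subsection{Main results}
We use two assumptions. The first is needed for the oracle itself to beat $1/2$.
The second is used only for the algorithm, which spends $O(\log(1/\gamma))$ bits
on each real number.

\noindent{\bf (A1)} $p\gamma\ge c_0$ for a constant $0<c_0\le1$.

\noindent{\bf (A2)} $p\log(1/\gamma)=o(b)$ and $\log\log(1/\gamma)=o(L)$ as
$\gamma\to0$.

\begin{theorem}[The sharp data size]\label{thm:main}
Fix $0<\ve<1$. Let $\gamma\to0$, and let $n,p,b$ depend on $\gamma$ so that
$L=\log(1/(b\gamma^2))\to\infty$.
\begin{enumerate}
\item[(i)] If $np\le(1-\ve)L/\gamma^2$, then $\suc\to1/2$ in probability for
every one-pass algorithm with $b$ bits.
\item[(ii)] If $np\ge(1+\ve)L/\gamma^2$ and (A1) and (A2) hold, then Algorithm~1
of Section~\ref{sec:algorithm} makes one pass, uses at most $b$ bits, and has
$\suc=\Phi(\norm\mu)-o_P(1)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion.}
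Part (i) places no condition on how the data size is split between $n$ and $p$.
To see the whole picture, let $b=\gamma^{-a}$. For $a<1$, no amount of data
helps, by Lemma~\ref{lem:success} below. For $a>2$, a sample of size
\eqref{eq:batch} can be stored. For $1<a<2$, the critical data size is
\[
(2-a)\,\gamma^{-2}\log(1/\gamma),
\]
and it is attained for every $p$ with $c_0/\gamma\le p=o(b/\log(1/\gamma))$.
With unlimited memory, the success rate rises gradually as $np\gamma^2$ passes
$1$. Here it moves from $1/2$ to the oracle rate within a window of relative
width $o(1)$.

Part (i) comes from the following bound, which holds for all sample sizes.

\begin{theorem}[One pass]\label{thm:onepass}
Suppose that (A1) holds, and let $\ve>0$. The final state $M$ of any one-pass
algorithm with $b$ bits satisfies
\[
I(\theta;M)\le C_\ve\,\gamma\,(b+p)\exp\big((1+\ve)\,np\gamma^2\big).
\]
Consequently,
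$\E(\suc-1/2)^2\le C_\ve\,\gamma^2(b+p)\exp((1+\ve)np\gamma^2)$.
\end{theorem}

\begin{theorem}[Several passes]\label{thm:passes}
Suppose that (A1) holds. The final state $M$ of any $R$-pass algorithm with $b$
bits satisfies
\[
I(\theta;M)\le\gamma\,(b+p)\,(2+p\gamma)^{CR(1+np\gamma^2)}.
\]
\end{theorem}

Given $\theta$, the mixture has covariance $I_p+\mu\mu^T$, with leading
eigenvector $v=\theta/\norm\theta$. The theorems therefore apply to streaming
principal component analysis.

\begin{corollary}[Streaming PCA]\label{cor:pca}
Fix $\beta>0$, $1\le a<2$ and $\ve>0$. Let $p\to\infty$ with $\gamma=\beta/p$
and $b=p^{a+o(1)}$. Let $\hat v$ be a unit vector computed from the final state.
\begin{enumerate}
\item[(i)] With one pass and $n\le(2-a-\ve)\beta^{-2}p\log p$, we have
$\ip{\hat v,v}\to0$ in probability.
\item[(ii)] If $n\ge(2-a+\ve)\beta^{-2}p\log p$ and $p\log p=o(b)$, then one
pass suffices for $|\ip{\hat v,v}|\to1$ in probability.
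\item[(iii)] With $R$ passes and $R(n+p)\le c_\beta(2-a)\,p\log p$, we have
$\ip{\hat v,v}\to0$ in probability.
\end{enumerate}
\end{corollary}

When $n$ is a large constant times $p$, part (iii) says that the $O(\log p)$
passes of the power method are optimal in order, even among algorithms with
$p^{1.99}$ bits and unlimited running time.

\noindent{\bf Remarks on binary markers.}
Replace every entry of every $X_t$ by its sign. This gives a mixture of two
product distributions on $\{-1,1\}^p$, with average quality
$\gamma_1=\E(2\Phi(\sqrt\gamma\,\theta_1)-1)^2=(2/\pi+o(1))\gamma$. An algorithm
for these binary data is also an algorithm in the sense of
Definition~\ref{def:alg}. By Theorem~\ref{thm:main}(i), with one pass it needs
$np\ge(4/\pi^2-o(1))\gamma_1^{-2}\log(1/(b\gamma_1^2))$. So the logarithmic
factor is necessary for binary markers as well.

\subsection{Related work}
Without a memory constraint, the two-population problem is well understood. See
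\cite{GV19,Zhou23,Zhou24} for partial recovery by semidefinite programs,
\cite{Nda22} for exact recovery, and \cite{BMVVX18} for information-theoretic
thresholds.

For streaming PCA, upper bounds appear in \cite{MCJ13,HP14,JJKNS16}, among many
others. Algorithm~1 is assembled from their ingredients. In particular, the use
of several vectors to improve the starting point is standard \cite{HP14}. Ben
Arous, Gheissari and Jagannath \cite{BGJ21} prove a logarithmic loss for online
gradient descent. Price and Xun \cite{PX24} prove space lower bounds for
adversarial streams. Closest in spirit to our lower bounds is the work of
Simchowitz, El Alaoui and Recht \cite{SER18}. They show that finding the spike
of a deformed Wigner matrix takes logarithmically many matrix-vector products,
because each product multiplies the information about the spike by a bounded
factor. We prove a growth bound of this kind when the algorithm may compute
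arbitrary functions of its data.

Lower bounds for general algorithms with bounded memory include
\cite{Raz19,DS18,DH24}, and the recent papers \cite{GHPS26,MST26} on planted
structures and on mixtures with many components. These concern other problems,
with polynomial or larger gaps. In our model, bounding the Fisher information
gained at each step, as in Barnes, Han and \"Ozg\"ur \cite{BHO20}, gives
$nb=\Omega(1/\gamma^2)$. For $b\ge p$ this is no stronger than the threshold
with unlimited memory. We are not aware of an earlier bound that separates such
algorithms from the BBP threshold.

We borrow two further devices. One is the passage from Fisher information to
mutual information by the logarithmic Sobolev inequality \cite{ALPC19}. The
other is the comparison of two output distributions of a channel through a
Wasserstein coupling of the inputs \cite{PW16}.

\section{The block inequality and the growth of information}\label{sec:growth}

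We first recall some standard facts. Let $\mathsf N$ be the standard Gaussian
law on a Euclidean space. The inequalities of Talagrand \cite{Tal96} and Gross
\cite{Gross75} state that
\begin{equation}\label{eq:gauss}
W_2^2(\rho,\mathsf N)\le2\,\KL(\rho\|\mathsf N)
\le\E_\rho\norm{\nabla\log(d\rho/d\mathsf N)}^2 .
\end{equation}
The first holds for every law $\rho$, and the second whenever the density is
smooth and positive. The first implies
\begin{equation}\label{eq:mean}
\norm{\E_\rho\,y-a}^2\le2\sigma^2\,\KL(\rho\,\|\,N(a,\sigma^2I)).
\end{equation}
We also use the variational inequality
\begin{equation}\label{eq:DV}
\E_\rho F\le\KL(\rho\|\nu)+\log\E_\nu e^F .
\end{equation}

Let $M$ be a function of the sample with finitely many values. For each value of
positive probability, $\PP(M=\cdot\mid\theta)$ is a smooth positive function of
$\theta$. Define the average Fisher information
\[
\FI(M)=\E\norm{\nabla_\theta\log\PP(M\mid\theta)}^2 .
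\]
Applying \eqref{eq:gauss} to the law of $\theta$ given $M$ shows that
$2I(\theta;M)\le\FI(M)$.

\begin{lemma}\label{lem:success}
For any rule $f_M$ and any unit vector $\hat v$ determined by $M$,
\[
\E(\suc-1/2)^2\le\gamma\,(I(\theta;M)+1)
\qquad\text{and}\qquad
\E\ip{\hat v,\theta}^2\le4\,(I(\theta;M)+1).
\]
\end{lemma}

We cut the sample into blocks of $m$ individuals. A block is a matrix
\begin{equation}\label{eq:blockmodel}
X=\sqrt\gamma\,x\theta^T+Z\in\R^{m\times p},\qquad x\in\{-1,1\}^m .
\end{equation}
We write $P$ for the joint law of $(x,\theta,X)$, and $P_X$ for the posterior
law of $(x,\theta)$ given $X$.

\begin{lemma}\label{lem:chain}
Let $M$ be a function of the individuals before the block $X$, and let $M'$ be a
function of $(M,X)$, both with finitely many values. With $U=(M,M')$,
\[
\FI(M')\le\FI(M)+\gamma\,\E\norm{\E[Z^Tx\mid U,x,\theta]}^2 .
\]
In particular, a one-pass algorithm with $b$ bits ends with
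$\FI(M)\le2\gamma nb$.
\end{lemma}

The next theorem controls the last term. It is stated for a vector $g$ that need
not equal $\theta$, because the sharp constant will come from choosing $g$ well.

\begin{theorem}[Block inequality]\label{thm:block}
Let $0<\eta\le1/10$ and $\delta=c\eta^2$, where $c$ is a small absolute
constant. Suppose that
\begin{equation}\label{eq:small}
m/p\le\delta\quad\text{and}\quad mp\gamma^2\le\delta,
\qquad\text{so that also}\quad m\gamma\le\delta .
\end{equation}
Let $x\in\{-1,1\}^m$, $g\in\R^p$, $X\in\R^{m\times p}$ and $U$ have any joint
law such that $g\sim N(0,I_p)$, $X$ has the same marginal law as in
\eqref{eq:blockmodel}, and $U$ takes finitely many values. Let $Q_{X,U}$ and
$Q_U$ be the conditional laws of $(x,g)$ given $(X,U)$ and given $U$. Let $\pi$
be the law of $(x,\theta)$ under $P$, and put
\[
\kappa=\E\,\KL(Q_{X,U}\|P_X),\qquad Y=X-\sqrt\gamma\,xg^T .
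\]
Then
\begin{align}
\E\,\KL(Q_U\|\pi)&\le C(1+p\gamma)\,\kappa+C_\eta\,\frac{H(U)+p}{m},
\label{eq:blockA}\\
\E\norm{\E[Y^Tx\mid U,x,g]}^2&\le(2+C\eta)\,p\,\kappa+C_\eta\,(H(U)+p).
\label{eq:blockB}
\end{align}
\end{theorem}

\noindent{\bf Discussion.}
The useful statistic in a block is the signed sum $X^Tx$, whose noise has squared
length about $mp$. It takes only $p$ numbers to store, so a count of bits does
not prevent the algorithm from keeping it. The obstacle is that the algorithm
does not know the signs, since by \eqref{eq:small} the block lies far below the
BBP threshold. It may store about $b/p$ combinations of the individuals chosen
blindly, and this accounts for the second term in \eqref{eq:blockB}. It may also
use what it learned earlier to guess the signs, and this accounts for the first
term. The first term is proportional to the information already held, which
leads to exponential growth.

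In the proofs of Theorems~\ref{thm:onepass} and~\ref{thm:passes} we take
\[
\delta_0=c_0^2\,\delta,\qquad m=\lfloor\delta_0/(p\gamma^2)\rfloor .
\]
If $m=0$, then $n\le np\gamma^2/\delta_0$, and both information bounds follow
from $I(\theta;M)\le I(\theta;X_1,\dots,X_n)\le np\gamma/2$. So we assume
$m\ge1$. Then (A1) gives \eqref{eq:small}, and $\tau:=mp\gamma^2$ lies in
$[\delta_0/2,\delta_0]$. There are $\lceil n/m\rceil$ blocks, the last of which
is filled up with individuals that the algorithm ignores.

\subsection{Proof of Theorem~\ref{thm:onepass}}
Let $M$ and $M'$ be the states before and after a block $X$, and let $U=(M,M')$.
Then $H(U)\le2b$.

Given $M$, couple $\theta$ optimally with a standard Gaussian vector $g$. Both
laws have densities, so by Brenier's theorem \cite{Bre91} each of $\theta$ and
$g$ is a function of the other and of $M$. The vector $g$ is independent of $M$,
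and $(g,M)$ is independent of $(x,Z)$. By \eqref{eq:gauss}, the difference
$h=\theta-g$ satisfies
\[
\E\norm h^2\le\FI(M).
\]
Given $M$, the pair $(x,g)$ has law $\pi$, and
\[
X=\sqrt\gamma\,xg^T+Z+\sqrt\gamma\,xh^T .
\]
So the law of $(x,g,X)$ given $M$ differs from $P$ only by a shift of the
conditional mean of $X$. Its relative entropy with respect to $P$ is
$m\gamma\,\E[\norm h^2\mid M]/2$. Since $U$ is a function of $(M,X)$, the chain
rule gives
\[
\kappa\le\tfrac12\,m\gamma\,\FI(M).
\]
Now $Z^Tx=Y^Tx-m\sqrt\gamma\,h$, and conditioning on $(U,x,\theta)$ is the same
as conditioning on $(U,x,g)$. By \eqref{eq:blockB},
\begin{align*}
\E\norm{\E[Z^Tx\mid U,x,\theta]}^2
&\le(1+\eta)\big[(2+C\eta)p\kappa+C_\eta(b+p)\big]
+(1+\eta^{-1})\,m^2\gamma\,\FI(M)\\
&\le(1+C\eta)\,mp\gamma\,\FI(M)+C_\eta(b+p),
\end{align*}
where we used $m\le\eta^2p$. Lemma~\ref{lem:chain} now yields
\[
\FI(M')\le\big(1+(1+C\eta)\tau\big)\,\FI(M)+C_\eta\,\gamma\,(b+p).
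\]
The initial state has $\FI=0$. After $\lceil n/m\rceil$ blocks, the final state
therefore satisfies
\[
2I(\theta;M)\le\FI(M)\le\frac{C_\eta\,\gamma\,(b+p)}{\tau}
\exp\big((1+C\eta)(np\gamma^2+\tau)\big).
\]
Choose $\eta$ so that $C\eta\le\ve$. The bound on the success rate follows from
Lemma~\ref{lem:success} and (A1). \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
By passing to subsequences, it is enough to treat three cases.

If $p\gamma\to0$, then $\suc\le\Phi(\norm\mu)\to1/2$ in probability.

If $p>bL^2$, then Lemmas~\ref{lem:success} and~\ref{lem:chain} give
$\E(\suc-1/2)^2\le\gamma^2nb+\gamma\le1/L+\gamma\to0$.

In the remaining case, (A1) holds for some $c_0$ and $p\le bL^2$.
Theorem~\ref{thm:onepass} gives
\[
\E(\suc-1/2)^2\le C_\ve(1+L^2)\,e^{-L}\,e^{(1+\ve)(1-\ve)L}
=C_\ve(1+L^2)\,e^{-\ve^2L},
\]
which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:passes}}
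Take $\eta=1/10$. The algorithm makes $S=R\lceil n/m\rceil$ visits to blocks.
Let $U_j$ list its states at the ends of the first $j$ visits, and put
$I_j=I(\theta;U_j)$. Then $I_0=0$ and $H(U_j)\le jb$.

Let $X$ be the block read in visit $j$, with labels $x$, and let $X'$ denote all
the other blocks. We apply \eqref{eq:blockA} with $g=\theta$ and $U=U_j$. Its
left side is $I(x,\theta;U_j)\ge I_j$. The list $U_j$ is a function of
$(U_{j-1},X)$, and $X'$ is independent of $x$ given $(\theta,X)$. Hence
\[
\kappa=I(x,\theta;U_j\mid X)=I(\theta;U_{j-1}\mid X)
=I_{j-1}+I(\theta;X\mid U_{j-1})-I(\theta;X).
\]
Given the earlier states, each state in $U_{j-1}$ is a function of $X$ alone or
of $X'$ alone. Conditioning on a function of one of two variables cannot
increase their mutual information. Using this once for each state, as in
\cite{AC93}, we obtain
\[
I(\theta;X\mid U_{j-1})\le I(\theta,X';X\mid U_{j-1})\le I(\theta,X';X)
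=I(\theta;X).
\]
Thus $\kappa\le I_{j-1}$. Since $1/m\le Cp\gamma^2$, inequality
\eqref{eq:blockA} becomes
\[
I_j\le C(1+p\gamma)\,\big(I_{j-1}+j\gamma(b+p)\big).
\]
It follows that $I_S\le\gamma(b+p)\,S^2\,(C(1+p\gamma))^S$. The theorem follows
because $S\le CR(1+np\gamma^2)$. \qed

\section{A spectral algorithm with bounded memory}\label{sec:algorithm}

The algorithm follows the two terms of \eqref{eq:blockB}. It fills its memory
with $k$ individuals and amplifies all of them by Oja's iteration. It then finds
the right combination of the $k$ vectors by PCA in dimension $k$. Set
\[
k=\Big\lfloor\frac{b}{C_1p\log(1/\gamma)}\Big\rfloor,\qquad
N=\Big\lceil\frac1{p\gamma^2}\Big\rceil,\qquad
T=\Big\lceil N\log\frac Nk\Big\rceil,\qquad
N'=\Big\lceil N\sqrt{\log\frac Nk}\,\Big\rceil .
\]
Under (A1) and (A2) we have $k\to\infty$, $k=o(N)$ and $N=O(p)$.

\begin{center}
\begin{tabular}{p{5.7in}}
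\hline
{\bf Algorithm 1: One-pass spectral clustering}\\ \hline
{\bf Step 1.} Store the first $k$ individuals as the columns of
$W\in\R^{p\times k}$.\\
{\bf Step 2.} For each of the next $T$ individuals, replace $W$ by
$W+\gamma(X_tX_t^T-I_p)W$. Let $E$ be the column space of the resulting
matrix.\\
{\bf Step 3.} Project the next $N$ individuals onto $E$, and accumulate their
second moment matrix in an orthonormal basis of $E$. Let $u\in E$ be its leading
unit eigenvector.\\
{\bf Step 4.} Let $w$ be the average of $(X_tX_t^T-I_p)u$ over the next $N'$
individuals.\\
{\bf Output:} the rule $f(y)=\mathrm{sign}\ip{w,y}$. Any further individuals are
ignored.\\ \hline
\end{tabular}
\end{center}

Every stored number is rounded to a multiple of $\gamma^{C_2}$ and clipped to
$[-\gamma^{-C_2},\gamma^{-C_2}]$, where $C_2$ is a large constant. The basis in
Step~3 is a function of the stored matrix $W$. For small $\gamma$ the state holds
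at most $kp+k^2+2p\le4kp$ numbers. It therefore fits in $b$ bits if $C_1$ is
large in terms of $C_2$.

In the analysis we fix $\theta$ with $|\norm\theta^2/p-1|\le p^{-1/3}$, an event
whose probability tends to one, and we put $\beta=\norm\mu^2$. Write
\[
X_tX_t^T-I_p=\mu\mu^T+G_t,\qquad
G_t=Z_tZ_t^T-I_p+x_t(\mu Z_t^T+Z_t\mu^T).
\]
The matrix $G_t$ has mean zero. For a fixed vector $w$ and $a=\ip{w,\mu}$, the
Gaussian moment formulas give
\begin{align}
\E\norm{G_tw}^2&=(p+1+\beta)\norm w^2+(p+2)a^2,\label{eq:mom1}\\
\E\ip{\mu,G_tw}^2&=(\beta+\beta^2)\norm w^2+(1+3\beta)a^2
\le C\beta^2\norm w^2.\label{eq:mom2}
\end{align}

\begin{lemma}[Amplification]\label{lem:oja}
Suppose that (A1) and (A2) hold, and let $\mu_E$ be the projection of $\mu$ onto
$E$. Then $1/\norm{\mu_E}=O_P(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The algorithm uses $k+T+N+N'=(1+o(1))N\log(N/k)$ individuals. Since
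$\log(N/k)\le L+\log\log(1/\gamma)+C$, this is at most $n$ for small $\gamma$.

Condition on $E$. The projected individuals in Step~3 have the form $x_t\mu_E$
plus standard Gaussian noise in dimension at most $k$. Their empirical second
moment matrix differs from $I+\mu_E\mu_E^T$ by
$O_P(\sqrt{k/N})(1+\norm{\mu_E})$ in operator norm. By Lemma~\ref{lem:oja}, this
is $o_P(\norm{\mu_E}^2)$. The Davis--Kahan theorem
\cite[Theorem 4.5.5]{Vers18} then shows that $a=\ip{u,\mu}$ satisfies
$|a|=(1-o_P(1))\norm{\mu_E}$. Hence $1/|a|=O_P(1)$.

In Step~4 we have $w=a\mu+e$, where by \eqref{eq:mom1} and \eqref{eq:mom2},
\[
\norm e=O_P\big(|a|\sqrt{p/N'}\big),\qquad
\ip{e,\mu}=O_P\big(\beta/\sqrt{N'}\big).
\]
Since $p/\beta^2=(1+o(1))N=o(N')$, we obtain
\begin{equation}\label{eq:angle}
\frac{\norm w}{|\ip{w,\mu}|}
\le(1+o_P(1))\Big(\frac1{\sqrt\beta}+O_P\big(\sqrt{N/N'}\big)\Big)
=\frac1{\sqrt\beta}+o_P(1).
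\end{equation}
The success rate of the output is $\Phi(|\ip{w,\mu}|/\norm w)$, and
$z\mapsto\Phi(1/z)$ is uniformly continuous on $(0,\infty)$. This gives the
claim.

Steps 3 and 4 only add up at most $\gamma^{-C}$ terms, each of size at most
$\gamma^{-C}$ with probability tending to one. For large $C_2$ no clipping occurs
in these steps, and rounding is negligible in the estimates above.
\end{proof}

\section{Proof of Theorem~\ref{thm:block}}\label{sec:block}

We couple the block $X$ with a nearby block $X^*$ that is independent of $U$,
and then compare the two posteriors. Far below the BBP threshold the posterior
depends smoothly on the data, so the two are close.

Under $P$, the posterior $P_X$ has an explicit form. The labels follow the Ising
law
\begin{equation}\label{eq:ising}
\nu_X(x)\propto\exp\big(\tfrac12x^TA(X)x\big),\qquad
A(X)=\frac{\gamma}{1+m\gamma}\,(XX^T-pI_m).
\end{equation}
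Given the labels,
\begin{equation}\label{eq:gpost}
\theta\sim N\Big(\frac{\sqrt\gamma\,X^Tx}{1+m\gamma},\
\frac{I_p}{1+m\gamma}\Big).
\end{equation}
Define the set of good blocks, and a cutoff for eigenvalues, by
\[
\G=\{X:\norm{A(X)}\le\eta/2,\ \norm X^2\le(1+\eta)p\},
\qquad K=\eta^{-1}\log(1/\eta).
\]
The next three lemmas hold under the assumptions of Theorem~\ref{thm:block}.

\begin{lemma}[Good blocks]\label{lem:good}
We have $\PP(X\notin\G)\le2e^{-m}$, $\E\norm{A(X)}^2\le C$ and
$\E\norm X^4\le Cp^2$.
\end{lemma}

\begin{lemma}[Coupling]\label{lem:coupling}
The pair $(X,U)$ can be coupled with a matrix $X^*$ that has the law of $X$, is
independent of $U$, and satisfies $\E\fnorm{X-X^*}^2\le6(H(U)+p)$.
\end{lemma}

\begin{lemma}[Stability of the posterior]\label{lem:stable}
Let $\rho$ be a law on $\{-1,1\}^m$ and $\Sigma=\E_\rho\,xx^T$. Let $\Pi$ be the
spectral projector of $\Sigma$ onto its eigenvalues larger than $K$. For any
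$X,X^*\in\G$,
\begin{align}
\tr(\Pi\Sigma)&\le\frac{2}{1-3\eta}\,\KL(\rho\|\nu_X),\label{eq:spike}\\
\KL(\rho\|\nu_{X^*})&\le2\,\KL(\rho\|\nu_X)+\fnorm{X-X^*}^2/m.\label{eq:smooth}
\end{align}
\end{lemma}

We will also use the following case of \eqref{eq:DV}, with
$F=\log(d\nu/d\nu^*)$:
\begin{equation}\label{eq:triangle}
\KL(\rho\|\nu^*)\le2\,\KL(\rho\|\nu)+\log\E_\nu\frac{d\nu}{d\nu^*}.
\end{equation}
For two Gaussian laws with covariance $\sigma^2I$, the last term is the squared
distance between their means divided by $\sigma^2$.

\subsection{Proof of \eqref{eq:blockA}}
Take $X^*$ from Lemma~\ref{lem:coupling} and put $\Delta=X-X^*$. Let $\rho$ be
the law of $x$ given $(X,U)$, and define $\Sigma$ and $\Pi$ from it as in
Lemma~\ref{lem:stable}. These are functions of $(X,U)$. Put
$s=\tr(\Pi\Sigma)\le m$. Since $\KL(\rho\|\nu_X)\le\KL(Q_{X,U}\|P_X)$,
inequality \eqref{eq:spike} and Lemma~\ref{lem:good} give
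\begin{equation}\label{eq:s}
\E[s\,\one_{\{X\in\G\}}]\le(2+C\eta)\kappa,\qquad \E s\le C\kappa+C.
\end{equation}

Let $\mathcal B$ be the event that $X$ or $X^*$ lies outside $\G$. Split
$\KL(Q_{X,U}\|P_{X^*})$ by the chain rule into a term for $x$ and a term for $g$
given $x$. Off $\mathcal B$, we bound the first term by \eqref{eq:smooth}. On
$\mathcal B$, we bound it by
$\max_x\log(1/\nu_{X^*}(x))\le m(1+\norm{A(X^*)})$. For the second term we use
\eqref{eq:triangle} and \eqref{eq:gpost}. The result is
\[
\KL(Q_{X,U}\|P_{X^*})\le2\,\KL(Q_{X,U}\|P_X)+\frac{\fnorm\Delta^2}m
+m(1+\norm{A(X^*)})\one_{\mathcal B}+\gamma\,\tr(\Delta^T\Sigma\Delta).
\]
By the definition of $\Pi$,
\[
\tr(\Delta^T\Sigma\Delta)\le K\fnorm\Delta^2+s\norm\Delta^2
\le K\fnorm\Delta^2+Cps+m\norm\Delta^2\one_{\mathcal B}.
\]
Since $me^{-m/2}\le C$, Lemma~\ref{lem:good} and the Cauchy--Schwarz inequality
give
\[
\E[m(1+\norm{A(X^*)})\one_{\mathcal B}]\le C,\qquad
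\E[m\norm\Delta^2\one_{\mathcal B}]\le Cp.
\]
We combine these bounds with \eqref{eq:s} and Lemma~\ref{lem:coupling}, using
$\gamma\le1/m$ and $m\le p$. This yields
\begin{equation}\label{eq:E}
\mathcal E:=\E\Big[\KL(Q_{X,U}\|P_{X^*})+\frac s2
+\frac{(K+1)\fnorm\Delta^2}{2m}\Big]
\le C(1+p\gamma)\kappa+C_\eta\frac{H(U)+p}m .
\end{equation}
Now average over $(X,X^*)$ given $U$. The average of $Q_{X,U}$ is $Q_U$. The
average of $P_{X^*}$ is $\pi$, because $X^*$ is independent of $U$ and has the
law of a block. By the joint convexity of relative entropy,
$\E\,\KL(Q_U\|\pi)\le\mathcal E$. \qed

\subsection{Proof of \eqref{eq:blockB}}
We write $Y^Tx=Y^T\Pi x+Y^T(I-\Pi)x$ and treat the two parts separately.

\noindent{\bf The part along the large eigenvalues.}
We have $\norm Y\le\norm X+\sqrt{m\gamma}\,\norm g$, so $\E\norm Y^4\le Cp^2$. On
the event that $X\in\G$ and $\norm g\le2\sqrt p$, we have
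$\norm Y^2\le(1+C\eta)p$. The complement of this event has probability at most
$3e^{-m}$. Moreover $\E[\norm{\Pi x}^2\mid X,U]=s$ and $\norm{\Pi x}^2\le m$.
Hence, by \eqref{eq:s},
\begin{equation}\label{eq:part1}
\E\norm{Y^T\Pi x}^2\le(2+C\eta)\,p\kappa+Cp .
\end{equation}

\noindent{\bf The remaining part.}
We repeat the convexity argument with two auxiliary variables. Let
$\zeta\sim N(0,I_m)$ and $z\sim N(0,I_p)$ be independent of everything else. For
given $(X,X^*,U)$, define two laws for a quadruple $(x,g,\xi,y)$:
\[
\begin{array}{llll}
\text{first law:}&(x,g)\sim Q_{X,U},&\xi=(I-\Pi)x+\zeta,&
y=X^T\xi+\sqrt m\,z;\\[2pt]
\text{second law:}&(x,g)\sim P_{X^*},&\xi=x+\zeta,&
y=(X^*)^T\xi+\sqrt m\,z.
\end{array}
\]
By the chain rule, the relative entropy of the first with respect to the second
is
\[
\KL(Q_{X,U}\|P_{X^*})+\tfrac12\,\E\norm{\Pi x}^2
+\frac1{2m}\,\E\norm{\Delta^T\xi}^2,
\]
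with the expectations taken under the first law. Under that law
$\E\,\xi\xi^T\preceq(K+1)I$. So the mean of this relative entropy is at most
$\mathcal E$.

Average both laws over $(X,X^*)$ given $U$. The first becomes the conditional law
of $(x,g,\xi,y)$ given $U$. The second becomes the law obtained by drawing
$(x,g,X^*)$ from $P$ and then generating $\xi$ and $y$. Under this averaged
second law, $X^*-\sqrt\gamma\,xg^T$ is a standard Gaussian matrix independent of
$(x,g,\xi)$. Thus $y$ given $(x,g,\xi)$ has law
\[
N\big(\sqrt\gamma\,\ip{x,\xi}\,g,\ (\norm\xi^2+m)I_p\big).
\]
Under the averaged first law, the conditional mean of $y$ exceeds
$\sqrt\gamma\ip{x,\xi}g$ by
\[
V=\E[Y^T\xi\mid U,x,g,\xi].
\]
Joint convexity, the chain rule and \eqref{eq:mean} therefore give
\[
\E\,\frac{\norm V^2}{\norm\xi^2+m}\le2\,\mathcal E .
\]
The vector $\zeta$ has mean zero and is independent of $(X,U,x,g)$. Hence
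\[
\E[V\mid U,x,g]=\E[Y^T(I-\Pi)x\mid U,x,g],\qquad
\E[\norm\xi^2+m\mid U,x,g]\le3m .
\]
By the conditional Cauchy--Schwarz inequality and \eqref{eq:E},
\begin{equation}\label{eq:part2}
\E\norm{\E[Y^T(I-\Pi)x\mid U,x,g]}^2\le6m\,\mathcal E
\le C\delta\,p\kappa+C_\eta(H(U)+p),
\end{equation}
where we used $m(1+p\gamma)\le2\delta p$.

Finally, apply Jensen's inequality to \eqref{eq:part1}, and add the two parts
using $\norm{a+a'}^2\le(1+\eta)\norm a^2+(1+\eta^{-1})\norm{a'}^2$. Since
$\delta\le\eta^2$, this gives \eqref{eq:blockB}. \qed

\section{Conclusion}\label{sec:conclusion}

With one pass, the data size $1/\gamma^2$ is available only to algorithms whose
memory is of the same order. With less memory, the data size is multiplied by
the logarithm of the shortfall, and a linear iteration is asymptotically optimal.

Several questions remain. For binary markers our lower bound has the constant
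$4/\pi^2$, and we have not determined the sharp one. For several passes,
Theorem~\ref{thm:passes} loses a factor $\log(2+p\gamma)$ in the exponent when
$p\gamma$ is large. Our success rate concerns new individuals, and hence also
labels assigned on arrival; we have not treated labels assigned to the whole
sample at the end of the stream. Lastly, if markers are free and only $n$ and $b$
are counted, our upper and lower bounds on $n$ differ by a factor of about
$\log^2(1/\gamma)$.

\appendix

\section{Proof of Corollary~\ref{cor:pca}}
Since $\norm\theta^2/p\to1$ in probability, Lemma~\ref{lem:success} shows that
$\ip{\hat v,v}\to0$ whenever $I(\theta;M)=o(p)$. Here
$\gamma(b+p)/p=p^{a-2+o(1)}$ and $np\gamma^2=\beta^2n/p$. Part (i) follows from
Theorem~\ref{thm:onepass}, applied with a sufficiently small parameter, and part
(iii) follows from Theorem~\ref{thm:passes}. In part (ii) we have
$L=(2-a+o(1))\log p$, and (A1) and (A2) hold. Take $\hat v=w/\norm w$ and use
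\eqref{eq:angle}. \qed

\section{Proofs for Section~\ref{sec:growth}}

\subsection{Proof of Lemma~\ref{lem:success}}
Let $F$ be an odd $1$-Lipschitz function on $\R^p$. Gaussian concentration gives
$\E e^{tF(\theta)}\le e^{t^2/2}$ for all $t$. Integrating over $t\sim N(0,1/2)$
gives $\E e^{F(\theta)^2/4}\le\sqrt2$. If $F_M$ is such a function for each value
of $M$, then \eqref{eq:DV}, applied to the law of $\theta$ given $M$, yields
\[
\E F_M(\theta)^2\le4\,(I(\theta;M)+1).
\]
The choice $F_M(\theta)=\ip{\hat v,\theta}$ proves the second claim.

For the first claim, fix a rule $f$ and let
$F(\theta)=\gamma^{-1/2}\,\E[x_0f(X_0)\mid\theta]$. This function is odd. Its
gradient is $\E[f(X_0)Z_0\mid\theta]$, which has norm at most one. It remains to
note that $(\suc-1/2)^2=\gamma F_M(\theta)^2/4$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
The gradient in $\theta$ of the log density of $(x,X)$ given $\theta$ is
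$\sqrt\gamma\,Z^Tx$. Since $(x,X)$ and $M$ are independent given $\theta$,
\[
\nabla_\theta\log\PP(U\mid\theta)
=\nabla_\theta\log\PP(M\mid\theta)+\sqrt\gamma\,\E[Z^Tx\mid U,\theta].
\]
The last term has mean zero given $(M,\theta)$, so the two terms on the right are
orthogonal. Also, $\nabla_\theta\log\PP(M'\mid\theta)$ is the conditional
expectation of the left side given $(M',\theta)$. Two applications of Jensen's
inequality prove the first claim.

For the second claim take $m=1$. Given $(M,x,\theta)$, the vector $Z^Tx$ is
standard Gaussian. By \eqref{eq:mean},
\[
\E\norm{\E[Z^Tx\mid U,x,\theta]}^2\le2I(Z;M'\mid M,x,\theta)\le2b .
\]
Sum over the $n$ steps. \qed

\section{Proof of Lemma~\ref{lem:oja}}
Put $r=\gamma\beta$. By (A1), the choice of $\theta$ and the definitions of $N$
and $T$,
\[
\gamma\le Cr,\qquad \gamma^2(p+1+\beta)=r(1+O(\gamma^{1/3})),\qquad
rT=O(\log(1/\gamma)),\qquad (1+r)^T=\frac{1+o(1)}{kr}.
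\]

\noindent{\bf Exact arithmetic.}
Let $W_t$ be the matrix after $t$ updates, without rounding. We follow one vector
in its column space, which the algorithm does not know:
\[
w_t=W_t\,(x_1,\dots,x_k)^T/\sqrt{kp},\qquad a_t=\ip{w_t,\mu}.
\]
Since $w_0\sim N(\sqrt{k/p}\,\mu,\,I_p/p)$, we have
\[
(\E a_0)^2=(1+o(1))kr,\qquad \Var(a_0)\le Cr,\qquad 1\le\E\norm{w_0}^2\le2 .
\]
The sequence $\tilde a_t=a_t/(1+r)^t$ is a martingale. Let
$B=\max_{t\le T}\E\norm{w_t}^2/(1+r)^t$, so that $B\ge1$. By \eqref{eq:mom2}, for
$t\le T$,
\begin{equation}\label{eq:var}
\Var(\tilde a_t)\le Cr+Cr^2B\sum_{j\ge1}(1+r)^{-j}\le CrB .
\end{equation}
Hence $\E\tilde a_t^2\le Cr(k+B)$. By \eqref{eq:mom1},
\[
\E\norm{w_t}^2\le\big(1+r+O(r\gamma^{1/3})\big)\,\E\norm{w_{t-1}}^2
+Cr\,\E a_{t-1}^2 .
\]
Divide by $(1+r)^t$ and iterate. Since $rT\gamma^{1/3}\to0$,
\[
B\le C+Cr^2(k+B)\sum_{t<T}(1+r)^t\le C+C\,\frac{k+B}{k}.
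\]
As $k\to\infty$, this gives $B\le C$. Now \eqref{eq:var} and Chebyshev's
inequality give $\tilde a_T^2=(1+o_P(1))kr$. Therefore
\begin{equation}\label{eq:end}
a_T^2=(1+o_P(1))(1+r)^T,\qquad \norm{w_T}^2=O_P\big((1+r)^T\big).
\end{equation}

\noindent{\bf Rounding.}
By \eqref{eq:mom1} and \eqref{eq:mom2}, one update multiplies
$\E[\norm w^2+\ip{w,\mu}^2]$ by at most $1+Cr$, for any vector $w$ determined by
the past. Over the whole of Step~2 the factor is at most
$(1+Cr)^T\le\gamma^{-C}$.

Each rounding error is independent of the later updates, and $p,k,T,\beta$ are at
most $\gamma^{-C}$. By Minkowski's inequality, the rounded matrix without
clipping differs from $W_t$ by at most $\gamma^{C_2-C}$ in root mean square, for
every $t\le T$. Its entries have second moments at most $\gamma^{-C}$. So for
large $C_2$, a union bound shows that no clipping occurs, with probability
tending to one. Thus \eqref{eq:end} also holds for the rounded matrix. For that
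matrix $w_T\in E$, and so $\norm{\mu_E}\ge|a_T|/\norm{w_T}$. The lemma follows.
\qed

\section{Proofs for Section~\ref{sec:block}}

\subsection{Proof of Lemma~\ref{lem:good}}
The claims concern only the marginal law of $X$, so we work under $P$. Given $x$,
the matrix $X$ has the law of $(I+\gamma xx^T)^{1/2}G$, where $G$ is a standard
Gaussian $m\times p$ matrix. Hence we may assume that
\[
\norm X^2\le(1+m\gamma)\norm G^2,\qquad
\norm{A(X)}\le\gamma\norm{GG^T-pI_m}+mp\gamma^2 .
\]
With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within
$\sqrt m+t$ of $\sqrt p$ \cite{DS01}. For $t=\sqrt{2m}$, condition
\eqref{eq:small} then gives $\norm X^2\le(1+C\sqrt\delta)p$ and
$\norm{A(X)}\le C\sqrt\delta$. So $X\in\G$ if the constant $c$ in
$\delta=c\eta^2$ is small. The moment bounds follow by integrating the tail. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}
By \eqref{eq:blockmodel}, we may enlarge the probability space so that it carries
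a standard Gaussian matrix $G$ with $\E\fnorm{X-G}^2=\gamma mp\le p$. Consider
four laws in turn: that of $X$ given $U$, that of $G$ given $U$, that of $G$, and
that of $X$. On average over $U$, the squared $W_2$ distances between consecutive
laws are at most $p$, $2I(G;U)\le2H(U)$ and $p$. The middle bound is
\eqref{eq:gauss}. By the triangle inequality, the mean squared distance between
the first and the last law is at most $6(H(U)+p)$. Take an optimal coupling for
each value of $U$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
We use the following theorem of Eldan, Koehler and Zeitouni \cite{EKZ22}. Let
$\nu(x)\propto\exp(\frac12x^TJx+\ip{h,x})$ on $\{-1,1\}^m$, where
$0\preceq J\prec I$ and $h$ is arbitrary. Then every function $F$ satisfies
\[
(1-\norm J)\,\Var_\nu(F)\le\sum_{i=1}^m\E_\nu\Var_\nu\big(F\mid(x_j)_{j\ne i}\big).
\]
Adding a multiple of the identity to $J$ does not change $\nu$. So for any
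symmetric $J$ with $\norm J<1/2$, the inequality holds with the factor
$1-2\norm J$ on the left.

Put $\sigma^2=1/(1-2\norm J)$. Linear functions $F$ show that the covariance of
$\nu$ is at most $\sigma^2I$, for every $h$. When $h=0$ the law $\nu$ is
centered, and we obtain, for every vector $a$ and every symmetric matrix $S$,
\begin{equation}\label{eq:EKZ}
\E_\nu e^{\ip{a,x}}\le e^{\sigma^2\norm a^2/2},\qquad
\Var_\nu\big(\tfrac12x^TSx\big)
\le\sigma^2\sum_i\E_\nu\Big(\sum_{j\ne i}S_{ij}x_j\Big)^2
\le\sigma^4\fnorm S^2 .
\end{equation}

\noindent{\bf Proof of \eqref{eq:spike}.}
For $X\in\G$ and $J=A(X)$ we have $(1-2\eta)\sigma^2\le1-\eta$. Let $d$ be the
rank of $\Pi$, and let $\zeta\sim N(0,I_m)$. By \eqref{eq:EKZ},
\[
\E_{\nu_X}e^{(1-2\eta)\norm{\Pi x}^2/2}
=\E_\zeta\,\E_{\nu_X}e^{\sqrt{1-2\eta}\,\ip{\Pi\zeta,x}}
\le\E_\zeta\,e^{(1-\eta)\norm{\Pi\zeta}^2/2}=\eta^{-d/2}.
\]
Hence \eqref{eq:DV} gives
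$(1-2\eta)\tr(\Pi\Sigma)\le2\,\KL(\rho\|\nu_X)+d\log(1/\eta)$. Since
$d\le\tr(\Pi\Sigma)/K$, the last term is at most $\eta\,\tr(\Pi\Sigma)$.

\noindent{\bf Proof of \eqref{eq:smooth}.}
Let $S=A(X)-A(X^*)$ and
$\psi(t)=\log\sum_x\exp(\frac12x^T(A(X)+tS)x)$. Then
\[
\log\E_{\nu_X}\frac{d\nu_X}{d\nu_{X^*}}=\psi(1)-2\psi(0)+\psi(-1)
\le\max_{|t|\le1}\psi''(t).
\]
For $|t|\le1$ we have $\norm{A(X)+tS}\le3\eta/2\le3/20$. The derivative
$\psi''(t)$ is the variance in \eqref{eq:EKZ} with $J=A(X)+tS$, so it is at most
$3\fnorm S^2$. Finally,
\[
3\fnorm S^2\le3\gamma^2(\norm X+\norm{X^*})^2\fnorm{X-X^*}^2
\le14\,p\gamma^2\fnorm{X-X^*}^2\le\fnorm{X-X^*}^2/m .
\]
The claim follows from \eqref{eq:triangle}. \qed

\end{document}
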